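# About the Limits of Adaptive Density Estimation in φ-Divergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Densities on [0, 1], not assumed bounded away from zero, are estimated in expected φ-divergence. The convex function φ is finite at 0, positive except at 1, and at most quadratic near 1. The modulus of continuity ω of the density is unknown and lies, up to constants, between $h^\sigma$ and $h^s$, where $0\le s<\sigma\le1$. It is proved that one estimator can attain the rate $\inf_h\{\omega(h)+1/(nh)\}$ for all such ω if and only if $\phi(t)=O(t^q)$ as $t\to\infty$, where $q=\lfloor\sigma/(\sigma-s)\rfloor+1$. This rate is minimax for every such φ of polynomial growth. When nothing is known about ω, the condition is $\phi(t)=O(t^2)$. For power divergences of order $2<a\le3$, the tradeoff between the risks on two Hölder classes is also determined up to constants. The upper bounds are attained by a Barron estimator with a data-dependent number of cells.**

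***Index Terms*—Adaptive estimation, Barron density estimate, divergences of Csiszár, minimax lower bounds, moment matching.**

## I. INTRODUCTION

The modified histogram of Barron [3] is, under suitable assumptions, consistent in information divergence [4] and in $\chi^2$-divergence [10]. Berlinet, Vajda, and van der Meulen [6] carried these results over to φ-divergences. Under moment conditions on the density and its reciprocal, they obtained consistency in expected φ-divergence when $t\phi(1/t)+\phi(t)=O(t^2)$. Their proof dominates φ by functions generating familiar divergences, so it does not tell whether anything changes beyond quadratic growth.

We show that something does change, and for all estimators. Among functions φ which are finite at 0, positive except at 1, and at most quadratic near 1, quadratic growth is exactly the limit up to which one estimator can attain the rate $\inf_h\{\omega(h)+1/(nh)\}$ for every modulus of continuity ω. If ω is known, all such φ of polynomial growth have this minimax rate. Partial knowledge of ω moves the limit from $t^2$ to $t^3,t^4,\dots$, and no intermediate limit occurs.

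The number of cells of the Barron estimator was optimized under regularity conditions in [15], and selected by cross-validation in [5]. Birgé [8] found that Hellinger rates change when densities may approach zero. Adaptive histograms in Hellinger distance are treated in [2]. For the information divergence, entropy methods [16], [7] give rates, in general up to logarithmic factors, without a lower bound on the density. Our positive result has no logarithmic factor and holds in the stronger $\chi^2$-divergence. We know of no earlier determination of the divergences which permit adaptation.

Several tools are borrowed. The selection rule follows the method of Lepski [11]. The lower bound is a constrained risk inequality in the spirit of Brown and Low [9], and it uses priors with matching moments as in [12] and [13]. A special role of integer orders, due to repeated observations, is known from the estimation of Rényi entropy [1].

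## II. THE ESTIMATORS

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,1]$. Any nonatomic dominating probability measure on the line is reduced to this case by its distribution function. An estimator is a sequence of probability densities $f_n$ depending measurably on the observations. The numbers of cells $k,l,m$ are always powers of two, and $\mathcal P_m$ is the partition of $[0,1]$ into $m$ equal intervals.

Put $\tau=n/4$ and draw independent Poisson variables $N,N'$ with mean τ. The *first sample* consists of the first $N$ observations and the *second sample* of the next $N'$. For the analysis we extend the sequence of observations indefinitely, so that the two samples are independent Poisson processes with intensity $\tau f$. Their counts in a set $A$ are $N_A$ and $N'_A$, with common mean $\lambda_A=\tau\int_Af$. Define

$$b_m(x)=\frac m\tau(N_A+1),\qquad x\in A\in\mathcal P_m .$$

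Then $b_m\ge m/\tau$, and $b_m/\int b_m$ is the Barron estimate based on the first sample. We put $f_{n,m}=b_m/\int b_m$ if $N,N'\le2\tau$, and $f_{n,m}=1$ otherwise. Thus only $n$ observations are used.

The rule for choosing $m$ has two parameters, an integer $q\ge2$ and a least number of cells $k\le\tau$. Let $\bar k=k^2$ if $q=2$. If $q\ge3$, let $\bar k$ be the largest power of two not exceeding $k^{(q-1)/(q-2)}$. The candidates form the set

$$\mathcal M=\{m:\ k\le m\le\min(\bar k,\tau)\}.$$

For $m\in\mathcal M$ and $m\le l\le\bar k$ put

$$S(m,l)=\sum_{B\in\mathcal P_l}Y(N'_B,\theta_B),\qquad \theta_B=\tau\int_Bb_m,$$

where

$$Y(z,\theta)=\frac{(z-\theta)^2}{\theta}+\mathbf 1\{z\ge q-1\}\frac{|z-\theta|^q}{\theta^{q-1}}. \tag{1}$$

We say that $m$ is *accepted* if $S(m,l)\le Kl$ for all $m\le l\le\bar k$. The constant $K$ depends only on $q$ and is specified in the proof of Lemma 2. Let $\hat m$ be the least accepted candidate, or the largest candidate if none is accepted. Our estimator is

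$$f_n^{q,k}=f_{n,\hat m}.$$

For $q=2$, the statistic $S(m,l)$ is within a factor of two of Pearson's. The auxiliary randomization can be removed by averaging the estimate over $N,N'$. By convexity, this increases no expected φ-divergence.

## III. THE DISTANCES AND THE MODELS

*Definition 1:* A continuous convex function $\phi:[0,\infty)\to[0,\infty)$ is *regular* if it vanishes only at 1 and $\phi(t)=O((t-1)^2)$ as $t\to1$. The corresponding divergence is

$$D_\phi(f,f_*)=\int f_*\,\phi(f/f_*),$$

where the integrand is defined by its limit when $f_*=0$.

*Example:* The functions

$$\phi_a(t)=\frac{t^a-at+a-1}{a(a-1)},\qquad a>0,$$

with the limit taken at $a=1$, are regular and define the power divergences $I_a$. Up to constant factors, the orders $1/2$, $1$, and $2$ give the squared Hellinger distance, the information divergence, and the $\chi^2$-divergence. The total variation and the divergences with $\phi(0)=\infty$ are not considered here.

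By Jensen's inequality, the contribution of a set $A$ to $D_\phi(f,f_*)$ is at least

$$y\,\phi(x/y),\qquad\text{where } x=\int_Af,\quad y=\int_Af_*. \tag{2}$$

This expression does not decrease when either of $x,y$ moves away from the other.

A *modulus* is a continuous, concave, nondecreasing function ω on $[0,1]$ with $\omega(0)=0$ and $\omega(1)\ge16$. The last condition leaves room for densities with zeros. The model $\mathbb F(\omega)$ consists of all densities with $|f(x)-f(x')|\le\omega(|x-x'|)$. We write

$$R_n(\omega)=\sup_{f\in\mathbb F(\omega)}E\,D_\phi(f,f_n),\qquad \varepsilon_n(\omega)=\min_{0<h\le1}\Big\{\omega(h)+\frac1{nh}\Big\}.$$

For the Hölder modulus $Lh^s$, with $L\ge16$ fixed, the maximal risk is denoted by $R_n[s]$. In this case $\varepsilon_n$ is of order $n^{-s/(1+s)}$.

Fatou's lemma, applied to $(1-\eta)f+\eta$ with $\eta\downarrow0$, shows that $R_n(\omega)$ is unchanged if the supremum is restricted to strictly positive densities. Each of these satisfies all the moment conditions of [6].

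*Definition 2:* For $0\le s<\sigma\le1$, let $\Omega(s,\sigma)$ be the set of moduli satisfying $ch^\sigma\le\omega(h)\le Ch^s$ for some positive $c,C$, which may depend on ω. An estimator is *adaptive on* $\Omega(s,\sigma)$ if $R_n(\omega)=O(\varepsilon_n(\omega))$ for every $\omega\in\Omega(s,\sigma)$.

By concavity, $\Omega(0,1)$ contains all moduli.

## IV. THE RESULTS

The first statement justifies Definition 2. It is a benchmark of a known kind (cf. [8]), and a proof is included for completeness.

*Proposition 1:* If φ is regular and of polynomial growth, then for every modulus ω the infimum of $R_n(\omega)$ over all estimators is of exact order $\varepsilon_n(\omega)$.

*Theorem 1:* Let φ be regular, let $0\le s<\sigma\le1$, and put

$$q=\Big\lfloor\frac{\sigma}{\sigma-s}\Big\rfloor+1 .$$

An estimator adaptive on $\Omega(s,\sigma)$ exists if and only if $\phi(t)=O(t^q)$ as $t\to\infty$. More precisely:

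i) If $\phi(t)=O(t^q)$, then $f_n^{q,k}$ is adaptive, where $k$ is the least power of two with $k\ge\tau^{1/(1+\sigma)}$.

ii) There are $\omega_0,\omega_1\in\Omega(s,\sigma)$, depending only on $s$ and σ, with the following property. If $\limsup_{t\to\infty}\phi(t)/t^q=\infty$, then every estimator with $R_n(\omega_0)=O(\varepsilon_n(\omega_0))$ satisfies

$$\limsup_{n\to\infty}\frac{R_n(\omega_1)}{\varepsilon_n(\omega_1)}=\infty .$$

The first three cases are as follows.

| Range of smoothness | Adaptation is possible exactly when |
|---|---|
| $\sigma>2s$, including $\Omega(0,1)$ | $\phi(t)=O(t^2)$ |
| $3s/2<\sigma\le2s$ | $\phi(t)=O(t^3)$ |
| $4s/3<\sigma\le3s/2$ | $\phi(t)=O(t^4)$ |

Thus a single estimator has the minimax $\chi^2$-rate on every $\mathbb F(\omega)$. No estimator has the corresponding property for a function growing like $t^2\log\log t$.

The next theorem measures the loss on the Hölder scale.

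*Theorem 2:* Let $\phi=\phi_a$ with $a>2$. Let $0<s<\sigma\le1$ and $r=s/(1+s)$. For a sequence $n^{-\sigma/(1+\sigma)}\le\delta_n\le n^{-r}$ put

$$\Psi_n=n^{-r}+\delta_n^{2-a}\,(n^2\delta_n)^{-(a-1)r}.$$

i) Every estimator with $R_n[\sigma]=O(\delta_n)$ satisfies $\liminf_n R_n[s]/\Psi_n>0$.

ii) If $a\le3$ and $k$ is the least power of two with $k\ge n\delta_n$, then $f_n^{3,k}$ satisfies $R_n[\sigma]=O(\delta_n)$ and $R_n[s]=O(\Psi_n)$.

For $\delta_n=n^{-\sigma/(1+\sigma)}$ one finds

$$\Psi_n=n^{-r}(1+n^{\beta}),\qquad \beta=\frac{(a-2)\sigma-(2a-3)s}{(1+s)(1+\sigma)} .$$

Since the estimator in ii) does not depend on $s$, we obtain the following.

*Corollary:* For $2<a\le3$, the minimax $I_a$-rates can be attained simultaneously for all Hölder exponents in $[s,\sigma]\subset(0,1]$ if and only if

$$\frac\sigma s\le\frac{2a-3}{a-2}.$$

For every $a>2$, an estimator with the minimax $I_a$-rate on the Lipschitz class has $R_n[s]\to\infty$ for all $0<s<(a-2)/(2a-1)$.

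## V. PROOFS OF THE RESULTS

The symbols ≲ and ≳ denote inequalities up to positive constant factors, and ≍ means both. In Lemmas 2 and 3 these factors depend only on $q$. Elsewhere they may depend on the fixed parameters, such as φ and ω, but not on $n$ or $f$.

For a Poisson variable $Z$ with mean λ and fixed integers $i,j\ge1$, we use the standard bounds

$$E|Z-\lambda|^j\lesssim(1+\lambda)^{j/2},\qquad EZ^j\mathbf 1\{Z\ge i\}\lesssim\lambda^i(1+\lambda)^j,\qquad P(Z<\lambda/2)\le e^{-\lambda/8}. \tag{3}$$

We also use Rosenthal's inequalities [14]. For independent $\xi_i$ and fixed $j\ge2$, they state that

$$E\Big|\sum\xi_i\Big|^j\lesssim\sum E|\xi_i|^j+\begin{cases}(\sum E\xi_i)^j,&\text{if all }\xi_i\ge0,\\ (\sum E\xi_i^2)^{j/2},&\text{if all }E\xi_i=0.\end{cases}$$

For $a\ge2$ define

$$\rho_a(x,y)=\frac{(x-y)^2}{y}+\frac{|x-y|^a}{y^{a-1}},\qquad \Lambda_a(m)=\int\rho_a(f,b_m).$$

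The function $\rho_a$ is homogeneous of degree one, and $\rho_a\le2\rho_q$ for $a\le q$. The definition of $\bar k$ gives

$$\mu(m,l):=\frac{m^{q-1}}{l^{q-2}}\ \ge\ \frac mk\cdot\frac{\bar k}{l}\ \ge1,\qquad k\le m\le l\le\bar k. \tag{4}$$

We call $m$ *fine* if the oscillation of $f$ on every cell of $\mathcal P_m$ is at most $m/\tau$. If $m$ is fine, so is $2m$. Moreover,

$$\text{every } m\ge n\varepsilon_n(\omega)\text{ is fine for all } f\in\mathbb F(\omega). \tag{5}$$

Indeed, if $h$ attains $\varepsilon_n(\omega)$, then $1/m\le h$, and so $\omega(1/m)\le\varepsilon_n(\omega)\le m/\tau$.

Lemmas 1–4 lead to the upper bounds, and Lemma 5 to the lower bounds in both theorems.

*Lemma 1:* Let φ be regular with $\phi(t)=O(t^a)$, $a\ge2$, and let $f\in\mathbb F(\omega)$. For any possibly random $m\le\tau$,

$$E\,D_\phi(f,f_{n,m})\lesssim E\Lambda_a(m)+1/\tau .$$

*Proof:* The event $\max(N,N')>2\tau$ has probability at most $2/\tau$. The loss on it is bounded, because $f\le1+\omega(1)$.

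Outside this event, $c=\int b_m=(N+m)/\tau\le3$. For $j\in\{2,a\}$,

$$\int\frac{|f-b_m/c|^j}{(b_m/c)^{j-1}}\lesssim c^{j-1}\int\frac{|f-b_m|^j}{b_m^{j-1}}+|c-1|^j .$$

By the Cauchy–Schwarz inequality, $|c-1|^j\lesssim(c-1)^2\le c\int(f-b_m)^2/b_m$. It remains to note that $y\phi(x/y)\lesssim\rho_a(x,y)$. □

*Lemma 2:* If $m$ is fine, then $E\Lambda_q(m)^2\lesssim(m/\tau)^2$. If also $m\in\mathcal M$, then

$$P(m\text{ is not accepted})\lesssim(k/m)^3 .$$

*Proof:* For $A\in\mathcal P_m$ put

$$D_A=1+\frac{|N_A-\lambda_A|+2}{\sqrt{N_A+1}} .$$

Every moment of $D_A$ is bounded uniformly in $\lambda_A$. This follows from (3) by treating separately the event $N_A<\lambda_A/2$, on which $D_A\le\lambda_A+3$.

Since $m$ is fine, $|\tau f/m-\lambda_A|\le1$ on $A$. Consequently, on $A$,

$$|\tau f/m-(N_A+1)|\le D_A\sqrt{N_A+1},\qquad \tau f/m\le D_A(N_A+1). \tag{6}$$

Hence $\rho_q(f,b_m)\le2(m/\tau)D_A^q$ on $A$, and Minkowski's inequality gives the first assertion.

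Now fix $l$ and put $\alpha=m/l$. For a cell $B\in\mathcal P_l$ inside $A$, write $Z=N'_B$, $\lambda=\lambda_B$, $\theta=\theta_B=\alpha(N_A+1)$, and $Y_B=Y(Z,\theta)$. Averaging (6) over $B$ gives

$$|\lambda-\theta|\le D_A\sqrt\theta,\qquad\lambda\le D_A\theta .$$

Let $E'$ denote expectation given the first sample. We claim that, for some $c=c(q)$,

$$E'Y_B^j\lesssim D_A^c\,\alpha^{-(q-1)(j-1)},\qquad j=1,\dots,6. \tag{7}$$

If $\theta\ge1$, then $Y_B\le\zeta^2+\zeta^q$ with $\zeta=|Z-\theta|/\sqrt\theta$. By (3), $E'\zeta^i\lesssim D_A^i$ for each fixed $i$, which gives (7). If $\theta<1$, then

$$Y_B\le1+\frac{Z^2}{\theta}+\mathbf 1\{Z\ge q-1\}\frac{Z^q}{\theta^{q-1}} .$$

The second bound in (3), with $i=1$ and $i=q-1$, yields

$$E'Y_B^j\lesssim D_A^c\big(1+\theta^{1-j}+\theta^{(q-1)(1-j)}\big).$$

Since $\theta\ge\alpha$, (7) follows again.

Let $V_A=\alpha\sum_{B\subset A}Y_B$. This sum has $1/\alpha$ conditionally independent terms. By (7), Rosenthal's inequality, and the moment bounds for $D_A$,

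$$EV_A^j\lesssim1+\alpha^{j-1}\alpha^{-(q-1)(j-1)}\lesssim\alpha^{-(q-2)(j-1)},\qquad j=1,\dots,6 .$$

In particular, we can fix $K=K(q)$ so that $EV_A\le K-1$. The $V_A$ are independent and $S(m,l)/l=m^{-1}\sum_AV_A$. The centered Rosenthal inequality with $j=6$ therefore gives

$$P(S(m,l)>Kl)\lesssim\mu(m,l)^{-3}+\mu(m,l)^{-5}.$$

Summation over $l$, using (4), completes the proof. □

*Lemma 3:* Let $Z$ be Poisson with mean λ, and let $\theta\ge\alpha$, where $0<\alpha\le1$. There is a function $W$ of $Z$, with $0\le W\le Y(Z,\theta)$, whose mean $w$ satisfies:

a) $\operatorname{Var}W\lesssim\alpha^{1-q}w$;

b) $(\lambda/\theta)^{q-1}\lesssim1+w$;

c) $\rho_q(y,\theta)\lesssim1+w$ for all $y\ge0$ with $|y-\lambda|\le1$, unless both $y\le5$ and $\theta\le1$.

*Proof:* Suppose first that $\lambda\le4\theta$. Take $W=(Z-\theta)^2/\theta$ and put $d=\lambda-\theta$. Then

$$w=\frac{d^2+\lambda}{\theta},\qquad \operatorname{Var}W=\frac{2\lambda^2+\lambda(1+2d)^2}{\theta^2}\le\Big(32+\frac2\theta\Big)w .$$

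This proves a), and b) is trivial. In c), $\theta\le1$ would force $y\le5$, so we may assume $\theta>1$. Then $y\le5\theta$ and

$$\rho_q(y,\theta)\lesssim(y-\theta)^2/\theta\le2w+2 .$$

Suppose next that $\lambda>4\theta$. On the event $G=\{Z\ge\max(q-1,\lambda/2)\}$ we have $Z-\theta\ge Z/2\ge(1+\lambda)/6$. We may therefore take

$$W=6^{-q}(1+\lambda)^q\,\theta^{1-q}\,\mathbf 1_G .$$

Using $P(G)\ge P(Z=q-1)$ when $\lambda\le2(q-1)$, and the last bound in (3) otherwise, we get

$$P(G)\gtrsim\Big(\frac\lambda{1+\lambda}\Big)^{q-1},\qquad 1-P(G)\lesssim(1+\lambda)^{-q}.$$

The second inequality gives a). The first gives $w\gtrsim(1+\lambda)(\lambda/\theta)^{q-1}$, and hence b). In c), each of the conditions $y>5$ and $\theta>1$ implies $\lambda>4$. Thus $|y-\theta|\le2\lambda$ and $\rho_q(y,\theta)\lesssim\lambda^q/\theta^{q-1}\lesssim w$. □

In the next lemma, $\bar f$ denotes $f$ averaged over the cells of $\mathcal P_{\bar k}$.

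*Lemma 4:* Let φ be regular with $\phi(t)=O(t^a)$, where $2\le a\le q$. Let $f\in\mathbb F(\omega)$, let $m_*\in\mathcal M$ be fine, and put $\varepsilon=m_*/\tau$. Suppose that a number Γ satisfies

$$\int_{\{f\le5\varepsilon,\ b_m\le\varepsilon\}}\frac{f^a}{b_m^{a-1}}\le\Gamma\Big(1+\int(\bar f/b_m)^{q-1}\Big) \tag{8}$$

for all $m\in\mathcal M$ and all values of the first sample. Then $E\,D_\phi(f,f_n^{q,k})\lesssim\varepsilon+\Gamma$.

*Proof:* By Lemma 1 it suffices to bound $E\Lambda_a(\hat m)$. If $\hat m=m>m_*$, then $m/2$ is fine and not accepted. Lemma 2 and the Cauchy–Schwarz inequality give

$$E\Lambda_a(\hat m)\mathbf 1\{\hat m\ge m_*\}\lesssim\varepsilon+\sum_{m>m_*}\frac m\tau\Big(\frac km\Big)^{3/2}\lesssim\varepsilon .$$

Now let $m<m_*$ and $l\in\{m_*,\bar k\}$, and condition on the first sample. Lemma 3, with $\alpha=m/l$, provides independent variables $W_B$, $B\in\mathcal P_l$, with means $w_B$. Put

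$$Q(m,l)=\frac1l\sum_{B\in\mathcal P_l}w_B .$$

Acceptance of $m$ implies $\sum W_B\le Kl$. If $Q(m,l)\ge2K$, then a) and Chebyshev's inequality bound its conditional probability by a constant times

$$\frac{\alpha^{1-q}}{l\,Q(m,l)}=\frac1{\mu(m,l)\,Q(m,l)} .$$

On the event $\hat m<m_*$, the candidate $\hat m$ is accepted. Hence, by (4),

$$E\,Q(\hat m,l)\mathbf 1\{\hat m<m_*\}\lesssim2K+\sum_{m\ge k}\frac km\lesssim1. \tag{9}$$

For $x\in B\in\mathcal P_{m_*}$ we have $b_m(x)/\varepsilon=\theta_B$ and $|f(x)/\varepsilon-\lambda_B|\le1$. Outside the domain of integration on the left of (8), part c) therefore gives $\rho_a(f,b_m)\lesssim\varepsilon(1+w_B)$. Inside that domain,

$$\rho_a(f,b_m)\lesssim\varepsilon+f^a/b_m^{a-1}.$$

Finally, $\bar f/b_m=\lambda_B/\theta_B$ on each $B\in\mathcal P_{\bar k}$. Thus (8) and b) imply

$$\Lambda_a(m)\lesssim\varepsilon\,(1+Q(m,m_*))+\Gamma\,(1+Q(m,\bar k)).$$

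An application of (9) finishes the proof. □

We now construct the densities for the lower bounds. Let $J$ be a multiple of 4, let $v=1/(2J)$, and define

$$g(x)=8(x-\tfrac12)_+,\qquad \psi(x)=\delta\,(1-|4x-1|)_+,\qquad H_i(x)=(1-|x-iv|/v)_+ .$$

Then $g$ is a density, and $\psi=\sum_{i=1}^{J-1}\psi(iv)H_i$ has integral $\delta/4$. For $t\delta\le1$ and $U\in[0,t]^{J-1}$ put

$$u_U=\sum_{i=1}^{J-1}U_i\,\psi(iv)H_i,\qquad f_U=\Big(1-\int u_U\Big)g+u_U .$$

Each $f_U$ is a density. For $h=|x-x'|$,

$$|f_U(x)-f_U(x')|\le8h+\delta\,(\max_iU_i)\min(1,h/v). \tag{10}$$

*Lemma 5:* Let φ be regular, let $p\ge1$ be an integer, and let $\kappa\ge p$ and $32\kappa\le t\le1/\delta$. Let $\pi_0$ and $\pi_1$ be finitely supported distributions on $[0,p]$ and $[0,t]$, respectively, with equal moments of orders $1,\dots,p$ and with $\pi_1\{t\}>0$. Suppose that $\xi=nt\delta v$ satisfies

$$\xi+pJ\xi^{p+1}/t\le1/4. \tag{11}$$

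Suppose also that an estimator has $E\,D_\phi(f_U,f_n)\le\kappa\delta\,\phi(1/2)/8$ whenever all $U_i$ lie in the support of $\pi_0$. Then, for some $U\in[0,t]^{J-1}$,

$$E\,D_\phi(f_U,f_n)\ge\frac{\kappa\delta}2\,\pi_1\{t\}\,\phi\Big(\frac t{32\kappa}\Big).$$

*Proof:* Let $P_0$ and $P_1$ be the joint laws of $U$ and the observations when the $U_i$ are independent with law $\pi_0$ and $\pi_1$, respectively. Call the $J/2$ indices $J/4\le i<3J/4$ *central*. Let $\Delta_i$ be the interval of length $v$ centered at $iv$, and put

$$G_i=\Big\{\int_{\Delta_i}f_n\le8\kappa\delta v\Big\}.$$

1) Under $P_0$, the true mass of $[0,1/2]$ is at most $\kappa\delta/4$. If its estimated mass exceeds $\kappa\delta/2$, then by (2) the loss is at least $\kappa\delta\phi(1/2)/2$. By assumption, this has probability at most $1/4$. Otherwise at most $1/(16v)=J/8$ of the events $G_i$ fail. Therefore

$$\sum_{i\text{ central}}P_0(G_i)\ge\frac34\cdot\frac{3J}8\ge\frac J4. \tag{12}$$

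2) We compare the laws of the observations under $P_0$ and $P_1(\,\cdot\mid U_i=t)$. A sample from $f_U$ can be generated as follows. Each observation independently receives label $j\in\{1,\dots,J-1\}$ with probability $t\psi(jv)v\le\xi/n$, and is otherwise unlabeled. An observation with label $j$ is a *hit* with probability $U_j/t$, and is then drawn from $H_j/v$. All other observations are drawn from $g$.

The labels are independent of $U$. Given the labels, the patterns of hits belonging to different labels are independent. Let $n_j$ be the number of observations with label $j$.

Consider $j\ne i$. If $n_j\le p$, the law of the pattern depends only on the first $p$ moments of $U_j$, so it is the same under both measures. If $n_j>p$, the probability of at least one hit is at most $n_jp/t$ under each measure, because the common mean of $U_j$ is at most $p$. The two laws of the pattern then differ by at most $n_jp/t$ on any event. The label $i$ matters only if $n_i\ge1$.

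The variable $n_j\mathbf 1\{n_j>p\}$ is at most $n_j(n_j-1)\cdots(n_j-p)$, whose mean is at most $\xi^{p+1}$. Hence

$$|P_0(G_i)-P_1(G_i\mid U_i=t)|\le\xi+pJ\xi^{p+1}/t\le1/4 .$$

Together with (12), this gives

$$\sum_{i\text{ central}}P_1(G_i,\ U_i=t)\ge\frac J8\,\pi_1\{t\}.$$

3) If $i$ is central and $U_i=t$, then $\psi(iv)\ge\delta/2$ and $\int_{\Delta_i}f_U\ge t\delta v/4$. On $G_i$, the interval $\Delta_i$ therefore contributes at least $8\kappa\delta v\,\phi(t/(32\kappa))$ to the loss, by (2). These intervals do not overlap and $Jv=1/2$. Thus the asserted bound holds on average under $P_1$, and hence for some $U$. □

*Proof of Proposition 1:* For the upper bound, choose an integer $q\ge2$ with $\phi(t)=O(t^q)$. Let $m$ be the least power of two with $m\ge n\varepsilon_n(\omega)$. Since $\varepsilon_n(\omega)\to0$, we have $m\le\tau$ for large $n$. Now apply (5), Lemma 1, and the first assertion of Lemma 2.

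For the lower bound, let $h$ solve $nh\,\omega(h)=1$, so that $\varepsilon_n(\omega)\le2/(nh)$. Place $\lfloor1/(8h)\rfloor$ disjoint pairs of intervals of length $2h$ in $[0,1/2]$. In each pair, choose one interval by an independent fair coin and put on it a triangle of height $\omega(h)/2$ and mass $1/(2n)$. Add the multiple of $g$ which makes the total mass one. By concavity of ω and $\omega(1)\ge16$, the result belongs to $\mathbb F(\omega)$ for large $n$.

A given pair contains no observation with probability at least $1/2$. On this event its coin is still fair and independent of the data. Let $y$ be the estimated mass of its left interval. If $y\ge1/(4n)$ and the triangle is on the right, then (2) gives a loss of at least $\phi(0)/(4n)$. If $y<1/(4n)$ and the triangle is on the left, it gives at least $\phi(2)/(4n)$. Summing over the pairs, the average risk is $\gtrsim1/(nh)$. □

*Proof of Theorem 1:* The definition of $q$ is equivalent to

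$$(q-2)\sigma\le(q-1)s,\qquad(q-1)\sigma>qs. \tag{13}$$

i) Fix $\omega\in\Omega(s,\sigma)$. Let $m_*$ be the least power of two with

$$m_*\ge\max\{k,\ n\varepsilon_n(\omega)\}. \tag{14}$$

It is fine by (5). Since $\varepsilon_n(\omega)\gtrsim n^{-\sigma/(1+\sigma)}\asymp k/\tau$, we have $\varepsilon=m_*/\tau\lesssim\varepsilon_n(\omega)\to0$. With $a=q$, the left side of (8) is at most $5\varepsilon\int(f/b_m)^{q-1}$.

If $q=2$, then $\bar k\ge\tau$, so $m_*\in\mathcal M$ for large $n$. Also $\int f/b_m=\int\bar f/b_m$. Thus (8) holds with $\Gamma=5\varepsilon$.

If $q\ge3$, then (13) gives $s>0$ and $\bar k\gtrsim k^{\sigma/s}$. We have $m_*\lesssim n^{1/(1+s)}$ and $1/(1+s)<\sigma/(s(1+\sigma))$, so again $m_*\in\mathcal M$ for large $n$. Furthermore,

$$|f-\bar f|\le\omega(1/\bar k)\lesssim k^{-\sigma}\le k/\tau\le b_m .$$

Hence (8) holds with $\Gamma\lesssim\varepsilon$. In both cases, Lemma 4 gives $R_n(\omega)\lesssim\varepsilon_n(\omega)$.

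ii) Put $p=q-1$. By (13), we can choose $s<s'<\sigma'<\sigma$ with $p\sigma'>qs'$. We construct sample sizes $n_1<n_2<\cdots$ and put

$$h_j=n_j^{-1/(1+\sigma')},\qquad\delta_j=h_j^{\sigma'}=\frac1{n_jh_j},\qquad t_j=j .$$

Choose a multiple $J_j$ of 4 such that $v_j=1/(2J_j)$ lies between $\delta_j^{1/s'}$ and $2\delta_j^{1/s'}$. The parameter ξ of Lemma 5 is then $\xi_j=jv_j/h_j$.

For fixed $j$ and $n_j\to\infty$, each of the quantities

$$v_j/h_j,\qquad v_j^{p}/h_j^{q},\qquad\delta_j/v_j^{s},\qquad h_j/\delta_j$$

tends to zero. Starting with $\delta_0=1$, we can therefore choose the $n_j$ successively so large that (11) holds and

$$j\delta_j\le2^{-j}\min(v_j^s,\delta_{j-1}),\qquad h_j\sum_{i<j}\frac{i\delta_i}{v_i}\le\delta_j. \tag{15}$$

Define

$$\omega_0(h)=16h^\sigma+p\sum_{j\ge1}\delta_j\min(1,h/v_j),\qquad \omega_1(h)=16h^\sigma+\sum_{j\ge1}j\delta_j\min(1,h/v_j).$$

The series converge uniformly, so both functions are moduli. They belong to $\Omega(s,\sigma)$ by (15) and the inequality $\min(1,h/v)\le(h/v)^s$. At $h=h_j$, (15) shows that the terms with index below $j$, and those with index above $j$, contribute $O(\delta_j)$ in total. Hence

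$$\varepsilon_{n_j}(\omega_0)\lesssim\delta_j,\qquad\varepsilon_{n_j}(\omega_1)\lesssim j\delta_j. \tag{16}$$

Let $\pi_0$ be uniform on $\{0,\dots,p\}$, and let $L_0,\dots,L_p$ be the Lagrange interpolation polynomials for these nodes. For $j>p$ define

$$\pi_1\{j\}=\frac{j^{-p}}{p+1},\qquad\pi_1\{i\}=\frac{1-j^{-p}L_i(j)}{p+1},\quad 0\le i\le p .$$

These weights are nonnegative because $|L_i(j)|\le j^p$. Since $\sum_iL_i(j)\,i^d=j^d$ for $d=0,\dots,p$, they form a probability distribution with the same first $p$ moments as $\pi_0$. By (10), the densities $f_U$ at stage $j$ belong to $\mathbb F(\omega_0)$ if $\max U_i\le p$, and to $\mathbb F(\omega_1)$ if $\max U_i\le j$.

Suppose that $R_n(\omega_0)=O(\varepsilon_n(\omega_0))$. By (16), there is a fixed $\kappa\ge p$ for which Lemma 5 applies at all large stages $j$. It gives

$$\frac{R_{n_j}(\omega_1)}{\varepsilon_{n_j}(\omega_1)}\gtrsim\frac{\phi(j/(32\kappa))}{j^{q}} .$$

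Since φ is nondecreasing on $[1,\infty)$, the right side is bounded only if $\phi(t)=O(t^q)$. □

*Proof of Theorem 2:* Write $\delta=\delta_n$, and note that $n\delta\ge\sqrt n$.

i) We use Lemma 5 with $p=1$. Let $\pi_0$ be concentrated at 1, and let $\pi_1\{t\}=1/t$ and $\pi_1\{0\}=1-1/t$. Under $\pi_0$ we have $u_U=\psi$ for every $J$. The corresponding density is Lipschitz with constant 8, so it belongs to the Hölder class of exponent σ. The risk assumption of the lemma thus holds for some fixed $\kappa\ge1$ and all large $n$.

Put $\eta=(8n^2\delta)^{-r}$ and $t=\eta/\delta$. The second term of $\Psi_n$ is of order $\delta t^{a-1}$. Proposition 1 already gives $R_n[s]\gtrsim n^{-r}\ge\delta$, so we need only consider $t\ge64\kappa$.

Choose $J$ so that $\eta^{1/s}\le v\le2\eta^{1/s}$. The right side of (10) is then at most $8h+h^s$, so all $f_U$ belong to the Hölder class of exponent $s$. Since $\eta v\le2\eta^{1/r}=1/(4n^2\delta)$,

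$$\xi=n\eta v\le\frac1{4n\delta},\qquad\frac{J\xi^2}t=\frac{n^2\delta\,\eta v}2\le\frac18 .$$

Thus (11) holds for large $n$, and Lemma 5 gives

$$R_n[s]\ge\frac{\kappa\delta}{2t}\,\phi_a\Big(\frac t{32\kappa}\Big)\gtrsim\delta t^{a-1}.$$

ii) Here $q=3$ and $\bar k=k^2\ge n^2\delta^2\ge n$. For either Hölder class, define $m_*$ by (14). It belongs to $\mathcal M$ for large $n$.

For the exponent σ we have $\varepsilon\lesssim\delta\le b_m$. The left side of (8) is then $O(\delta)$, and Lemma 4 gives $R_n[\sigma]\lesssim\delta$.

For the exponent $s$ we have $\varepsilon\asymp n^{-r}$. Fix a point $x$ at which $y=f(x)\le5\varepsilon$ and $z=b_m(x)\le\varepsilon$. Put

$$y_0=(z/\bar k)^r,\qquad\gamma(z)=y_0^{a-1}z^{2-a}.$$

If $y\le y_0$, then $y^a/z^{a-1}\le\gamma(z)\,y/z$.

Suppose that $y>y_0$. The density is at least $y/2$ within distance $(y/(2L))^{1/s}$ of $x$, so

$$\bar f(x)\gtrsim y\min(1,\bar k\,y^{1/s}).$$

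Consequently,

$$\frac{y^a}{z^{a-1}}\lesssim\frac{y\bar f(x)}{z^2}\Big(y^{a-2}z^{3-a}+\frac{y^{a-2-1/s}z^{3-a}}{\bar k}\Big)\lesssim\frac{y\bar f(x)}{z^2}\,\big(\varepsilon+\gamma(z)\big).$$

In the last step, the first term is bounded using $2<a\le3$. In the second term the exponent of $y$ is nonpositive, and replacing $y$ by $y_0$ gives exactly $\gamma(z)$.

The function γ is a multiple of a power of $z$, and $\delta\le z\le\varepsilon\le1$. Therefore

$$\gamma(z)\le\gamma(\delta)+\gamma(\varepsilon)\le\delta^{2-a}(n^2\delta)^{-(a-1)r}+\varepsilon^{2-a}n^{-(a-1)r}\lesssim\Psi_n .$$

Since $\bar f$ and $b_m$ are constant on the cells of $\mathcal P_{\bar k}$,

$$\int\frac f{b_m}=\int\frac{\bar f}{b_m}\le1+\int\Big(\frac{\bar f}{b_m}\Big)^2,\qquad\int\frac{f\bar f}{b_m^2}=\int\Big(\frac{\bar f}{b_m}\Big)^2 .$$

Thus (8) holds with $\Gamma\lesssim\Psi_n$, and Lemma 4 completes the proof. □

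## VI. CONCLUSIONS

For regular φ, the restriction $\phi(t)=O(t^2)$, which appears in [6] as part of a sufficient condition for consistency, is necessary and sufficient for adaptation to an arbitrary modulus of continuity. On $\Omega(s,\sigma)$ the exponent 2 is replaced by $\lfloor\sigma/(\sigma-s)\rfloor+1$. Whenever any estimator is adaptive on such a family, a Barron estimator with a selected number of cells is adaptive too.

The obstruction lies where the density is small. An estimator that is accurate on the smoother model must assign little mass there. The rougher model may contain narrow peaks in the same place, and these are detectable only when several observations fall close together. The number of observations which do so is the source of the integer exponent.

Two questions remain open. On the Hölder scale alone, the lower bound of Theorem 2 holds for all $a>2$, but it is shown to be attained only for $a\le3$. Smoothness of order greater than one, which calls for estimates smoother than histograms, has not been treated.
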